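\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,booktabs,enumitem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\DT}{\mathcal{D}_{\mathcal{T}}}
\begin{document}

\title{Sharing One Reward Model across Response Distributions: Minimax Win Rates under Heterogeneous Preferences}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Sharing One Reward Model across Response Distributions}
\institute{}
\maketitle

\begin{abstract}
Out-of-distribution (OOD) preference learning seeks a reward model (RM) that can guide policy optimization on many target distributions. Previous work meta-learns such an RM and analyzes the convergence of training. This work asks how good the best shared RM can be. We fix a population of annotators with consistent rankings, let only the response distribution change, and measure the win rate against a benchmark response from its support. Task-specific RMs attain $1/2$. For responses of $L$ bits, an optimal shared RM that may be adapted with $B<L$ bits per task has a worst-case win rate between $(B+1)/(8L\ln(6L))$ and $(4B+18)/L$. We also treat unbounded length when the benchmark has probability at least $p$. With a fixed regularization coefficient the worst-case value is exactly $p/2$, which the unaligned reference already attains. With a coefficient tuned to each task it is $(1+o(1))\sqrt{2p}$ as $p\to0$. The upper bounds hold for unrestricted RMs chosen with full knowledge of the preferences and of the task distribution.
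\end{abstract}

\section{Introduction}
Reinforcement learning from human feedback (RLHF) fits a reward model (RM) to comparisons and then optimizes a policy against it, with a penalty for leaving a reference distribution \cite{christiano,ouyang}. Comparisons are expensive, so one would like to fit the RM once and reuse it. Jia \cite{jia} formulates this goal as out-of-distribution (OOD) preference learning. Each task has its own response distribution, which serves as the reference, and one RM is meta-learned so that the resulting policies are aligned on all tasks. The analysis there bounds the gradient of the bilevel objective, and later work analyzes convergence for RMs that are adapted to each task \cite{lin}.

However, convergence does not tell us whether a good shared RM exists. If all annotators agree, their common ranking serves every task. If they disagree, majority preferences can be cyclic, and no scalar reward represents them \cite{liu}. For a single task this does not prevent a good policy: a maximal lottery wins at least half of the time against every available response \cite{fishburn,munos}. But that lottery depends on which responses are available, whereas a shared RM must commit to its scores in advance. We study the cost of this commitment.

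The closest quantitative results concern other questions. Bradley--Terry fitting aggregates by the Borda count \cite{sith}. G\"olz et al.\ \cite{golz} bound the welfare loss of that estimator and of Nash learning, which is allowed to depend on the reference. Dong et al.\ \cite{dong} bound the excess prediction loss that cycles force on an RM. In social choice, Pattanaik and Peleg \cite{pp} show that consistency across menus, together with independence and unanimity axioms, essentially forces a random dictatorship. To our knowledge, no previous result determines the win rate of the best RM that is shared across references. We assume neither an estimator nor an axiom, and we make the following contributions.

\begin{itemize}[leftmargin=1em]
\item {\bf A near-tight law for shared RMs.} With $L$-bit responses and $B<L$ bits of task-specific adaptation, the worst-case win rate is of order $(B+1)/L$, up to a factor $O(\log(2L))$ (Theorem~\ref{thm:main}). The upper bound rests on explicit populations in which every RM ranks a $(1-\varepsilon)$-supermajority winner first on at most a $2^{-\varepsilon L}$ fraction of the tasks.
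\item {\bf No worst-case gain with a fixed coefficient.} Suppose that the benchmark has reference probability at least $p$, and that the length is unbounded. The inner problem of \cite{jia} then has worst-case value exactly $p/2$, the value of doing nothing. Three annotators suffice to make the gain of every shared RM arbitrarily small (Theorem~\ref{thm:fix}).
\item {\bf A square-root law with a tuned coefficient.} In the same setting, tuning the coefficient to each task raises the value to $(1+o(1))\sqrt{2p}$ as $p\to0$. No monotone use of the RM improves this asymptotic value, and we find the exact value for infinitely many $p$ (Theorem~\ref{thm:tune}).
\end{itemize}

\section{Preliminaries}
\noindent\textbf{Notations.}
An unrestricted RM can treat prompts separately, so we fix one prompt and omit it. Let $Y$ be a finite set of responses. An RM is any function $r:Y\to\mathbb R$. A \emph{population} is a probability distribution over annotators $v$, each of whom has a strict ranking $\succ_v$ of $Y$. This includes mixtures of Bradley--Terry models, which arise by ranking utilities with Gumbel noise. For a policy $\pi$ on $Y$, write
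\[
P(a,b)=\Pr\nolimits_v[a\succ_v b]\ \ (a\ne b),\qquad P(b,b)=\tfrac12,\qquad P(\pi,b)=\sum_a\pi(a)P(a,b).
\]

\noindent\textbf{RLHF with a shared RM.}
A \emph{task} $T=(\mu,b)$ consists of a reference distribution $\mu$ on $Y$ and a \emph{benchmark} $b$ with $\mu(b)>0$. The score of a policy is its win rate $P(\pi,b)$, as in the evaluation against preferred test answers in \cite{jia}. The inner problem of \cite{jia} maximizes $\E_\pi[r]-\beta\,\mathrm D_{\rm KL}(\pi\|\mu)$, and its solution is
\begin{align}\label{eq:gibbs}
\pi_{r,\beta,\mu}(a)\ \propto\ \mu(a)\exp(r(a)/\beta).
\end{align}
We consider three increasing classes $\Pi_{\sf c}(r,\mu)$ of policies.
\begin{itemize}[leftmargin=1em]
\item $\Pi_{\sf fix}$ contains only the policy (\ref{eq:gibbs}), for one $\beta$ common to all tasks.
\item $\Pi_{\sf tune}$ contains the policies (\ref{eq:gibbs}) for all $\beta>0$.
\item $\Pi_{\sf mon}$ contains all policies on the support of $\mu$ that satisfy $\pi(a)/\mu(a)\le\pi(a')/\mu(a')$ whenever $r(a)\le r(a')$. It includes best-of-$k$ sampling with uniform tie-breaking, and (\ref{eq:gibbs}) after any increasing transformation of $r$.
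\end{itemize}

\noindent\textbf{Problem Setting.}
An \emph{instance} is a population together with a finitely supported meta-distribution $\DT$ over tasks. We allow $B\ge0$ bits of task-specific information to reach the RM, for example through a router or a quantized adapter. This amounts to choosing from a list of $2^B$ RMs, and $B=0$ is the setting of \cite{jia}. The value of an instance is
\begin{align}\label{eq:value}
V^B_{\sf c}=\sup_{r_1,\dots,r_{2^B}}\ \E_{(\mu,b)\sim\DT}\Big[\max_j\ \sup_{\pi\in\Pi_{\sf c}(r_j,\mu)}P(\pi,b)\Big].
\end{align}
The list may depend on the entire instance. The choices of $j$ and $\pi$ may depend on the entire task, including $b$. Hence an upper bound on (\ref{eq:value}) applies to every training algorithm, randomized or not, at every sample size. We study two worst-case values:
\begin{align*}
W_{\sf c}(L,B)&=\inf\{V^B_{\sf c}:\ |Y|\le 2^L\},\\
U_{\sf c}(p)&=\inf\{V^0_{\sf c}:\ Y\text{ finite},\ \mu(b)\ge p\text{ in every task}\}.
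\end{align*}
The standard of comparison is $1/2$. A task-specific RM can make (\ref{eq:gibbs}) arbitrarily close to a maximal lottery on the support of $\mu$, without knowing $b$.

\section{Minimax Analysis of Shared Reward Modeling}
In \S\ref{sec:super} we construct populations whose near-unanimous judgments no RM can follow. We use them in \S\ref{sec:main} to obtain the main theorem. In \S\ref{sec:beta} we turn to well-covered benchmarks, where the treatment of $\beta$ becomes decisive. Tab.~\ref{tab:sum} collects the results.

\begin{table}[h]
\centering
\caption{Worst-case win rates. The notation $\widetilde\Theta$ hides a factor $O(\log(2L))$, and $\sim$ refers to $p\to0$.}\label{tab:sum}
\begin{tabular}{l@{\qquad}c@{\qquad}c}
\toprule
Use of the RM & $W_{\sf c}(L,B)$ & $U_{\sf c}(p)$\\
\midrule
fixed $\beta$ & $\widetilde\Theta((B+1)/L)$ & $p/2$\\
$\beta$ tuned to each task & $\widetilde\Theta((B+1)/L)$ & $\sim\sqrt{2p}$\\
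any monotone reweighting & $\widetilde\Theta((B+1)/L)$ & $\sim\sqrt{2p}$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Supermajorities That No Reward Can Follow}\label{sec:super}
In a single long Condorcet cycle, an RM needs to contradict only one comparison. One might therefore hope that near-unanimous judgments can always be respected on most tasks. This hope fails by an exponential margin.

\begin{proposition}\label{pro:code}
Let $1\le d<D$ be integers. There are a population on a set $Y$ of size $2^D-1$ and sets $N(b)\subseteq Y\setminus\{b\}$ such that
\begin{enumerate}[label=(\roman*)]
\item $P(a,b)\le d/D$ for all $b\in Y$ and $a\in N(b)$;
\item for every RM $r$, at most a $2^{-d}$ fraction of the responses $b$ satisfy $r(b)>r(a)$ for all $a\in N(b)$.
\end{enumerate}
\end{proposition}
\begin{proof}
Annotators compare rotated and shifted binary strings, and (ii) follows from a matrix rank computation over $\F_{2^D}$. See Appendix~\ref{apdx:code}.
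\end{proof}

\begin{remark}
Take $D=2000$ and $d=20$. In each menu $\{b\}\cup N(b)$, the response $b$ beats every rival by a majority of at least $99\%$. Yet every RM ranks $b$ strictly first in fewer than one in a million of these menus.
\end{remark}

\subsection{Response Length and Task-Specific Adaptation}\label{sec:main}
We now present the main result.

\begin{theorem}\label{thm:main}
For all integers $0\le B<L$,
\begin{align}
\frac{B+1}{8L\ln(6L)}\ \le\ W_{\sf fix}(L,B)\ \le\ W_{\sf mon}(L,B)\ \le\ \frac{4B+18}{L}.
\end{align}
Moreover, the following hold.
\begin{enumerate}[label=(\roman*)]
\item There is a random list of $2^B$ RMs, whose law depends only on $P$, $L$ and $B$, that attains the lower bound in expectation on every task as $\beta\to0$.
\item If the upper bound is below $1/2$, it holds on an instance in which every benchmark beats every other response in the support of its reference by a strict majority.
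\item The same two bounds hold if $2^L$ limits the number of tasks in $\DT$ instead of the number of responses.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{apdx:main}.
\end{proof}

\begin{remark}
A single RM cannot guarantee any constant win rate as responses grow longer. Guaranteeing a constant $c>0$ requires $B\ge(cL-18)/4$, that is, exponentially many RMs. In the other direction, part (i) needs no training tasks, and it is exponentially better than the guarantee of the Borda ranking. To see this, let a $2/|Y|$ fraction of the annotators rank $a$ first and $b$ last, and let the others rank $b$ first and $a$ second. Borda prefers $a$, so on the support $\{a,b\}$ its win rate tends to $2/|Y|$ as $\beta\to0$.
\end{remark}

\begin{remark}
The upper bound uses the fact that the policy reweights its reference. A policy that could ignore $\mu$ would simply play a maximal lottery on all of $Y$. Our references have partial support, as an empirical fine-tuning set does. For (\ref{eq:gibbs}) with a given bound on $|r|/\beta$, a sufficiently small uniform component gives them full support and changes all win rates arbitrarily little.
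\end{remark}

\subsection{Effects of $\beta$ under Coverage}\label{sec:beta}
The hard benchmarks in Theorem~\ref{thm:main} have very small reference probability. The next instance shows that good coverage does not remove the obstacle.

\smallskip
\noindent\textbf{Nested cycles.}
Let $q\ge3$ and $H\ge2$ be integers, let $0<p<1$, and put $\gamma=p/(1-p)$. The instance $\mathcal I(q,H,p)$ has $Y=\Z_q^H$ and $q$ equally weighted annotators. Annotator $v\in\Z_q$ ranks strings lexicographically, with the digit order $v\succ v+1\succ\dots\succ v-1$. Profiles of this form also appear in \cite{percentile}. The benchmark $b$ is uniform on $Y$, and its reference is
\[
\mu_b=p\,\delta_b+\frac{1-p}{H}\sum_{i=1}^H{\rm Unif}(S_i(b)),\qquad S_i(b)=\{a:\ a_{<i}=b_{<i},\ a_i=b_i+1\}.
\]
Only annotator $b_i+1$ prefers a member of $S_i(b)$ to $b$. Therefore every policy on the support of $\mu_b$ satisfies
\begin{align}\label{eq:win}
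P(\pi,b)=\frac1q+\Big(\frac12-\frac1q\Big)\pi(b).
\end{align}

\begin{theorem}\label{thm:fix}
On $\mathcal I(q,H,p)$, every RM $r$ and every $\beta>0$ satisfy
\begin{align}\label{eq:fix}
\E_b\big[\pi_{r,\beta,\mu_b}(b)\big]\ \le\ p+\frac qH+\sqrt{\frac{2\ln H}{H}}+\frac12\sqrt{\frac\gamma H}.
\end{align}
Consequently, $U_{\sf fix}(p)=p/2$ for all $0<p<1$.
\end{theorem}
\begin{proof}
See Appendix~\ref{apdx:fix}.
\end{proof}

\begin{remark}
Take $q=3$ and let $H$ grow. No shared RM, including any optimum of a bilevel objective, raises the average probability of the majority winner above $p+o(1)$. On the same instance, best-of-$2$ sampling with the ranking of any one annotator raises it to $p^2+2p(1-p)\cdot\frac23=p+p(1-p)/3$.
\end{remark}

\begin{theorem}\label{thm:tune}
Let $0<p<1$ and $Q(p)=2+\sqrt{2+2/p}$. Then
\begin{align}
\frac{2}{Q(p)}\ \le\ U_{\sf tune}(p)\ \le\ U_{\sf mon}(p)\ \le\ \frac{2}{\lfloor Q(p)\rfloor}.
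\end{align}
In particular, both values equal $2/Q(p)$ when $Q(p)$ is an integer, and both are $(1+o(1))\sqrt{2p}$ as $p\to0$. The lower bound is achieved by RMs that follow the ranking of one randomly chosen annotator.
\end{theorem}
\begin{proof}
See Appendix~\ref{apdx:tune}.
\end{proof}

\begin{remark}
For $p=1/7$, the worst-case win rate is $1/14$ with a fixed $\beta$, $1/3$ with a tuned $\beta$, and $1/2$ with a task-specific RM. The value $1/3$ uses the benchmark to select $\beta$. No way of pooling the annotators into one shared RM improves on it.
\end{remark}

\section{Conclusion}
We studied how well one RM can serve many response distributions when annotators disagree. The worst-case win rate is governed by the ratio of adaptation bits to response bits. Under a coverage assumption, a fixed coefficient gives no worst-case gain over the reference, while a tuned coefficient gives a square-root law. These limits persist with unlimited data and exact optimization. They are worst-case statements, and the positive results do not address efficient learning with a parametric RM. The logarithmic factor in Theorem~\ref{thm:main} and the rounding in Theorem~\ref{thm:tune} remain open.

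\appendix
\section{Proof of Proposition \ref{pro:code}}\label{apdx:code}
Bounding acyclic sets by the rank of a matrix is a standard method \cite{cfgls}. Gadouleau and Riis \cite{gr} built digraphs from cyclic codes, and the polynomial below comes from the cyclic form of Reed--Muller codes \cite{klp}. The additional point here is that every arc of the resulting digraph is a near-unanimous judgment of one population.

\smallskip
\noindent\textbf{The population.}
Let $n=2^D-1$ and $Y=\Z_n$. Write $\langle y\rangle\in\{0,\dots,n-1\}$ for the representative of $y$, and ${\rm wt}(y)$ for the number of ones in its binary expansion. Put
\[
G=\{g:\ 1\le{\rm wt}(g)\le d\},\qquad N(b)=b+G.
\]
An annotator is a uniform pair $(k,t)\in\{0,\dots,D-1\}\times\Z_n$, and prefers responses with smaller $\langle2^ky+t\rangle$. This is a strict ranking because $n$ is odd.

Let $g\ne0$. The annotator prefers $b+g$ to $b$ exactly when $\langle2^kb+t\rangle+\langle2^kg\rangle\ge n$. For fixed $k$, this has probability $\langle2^kg\rangle/n$. Multiplication by $2$ rotates the $D$ binary digits, so $\sum_k\langle2^kg\rangle=n\cdot{\rm wt}(g)$. Hence $P(b+g,b)={\rm wt}(g)/D$, which proves (i).

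\smallskip
\noindent\textbf{The rank bound.}
Choose $\alpha_1,\dots,\alpha_d\in\F_{2^D}$ that are linearly independent over $\F_2$, and set
\[
F(X)=\prod_{j=1}^d\big(1+{\rm Tr}(\alpha_jX)\big),\qquad{\rm Tr}(X)=\sum_{i=0}^{D-1}X^{2^i}.
\]
The exponent of each nonconstant monomial is a sum of between $1$ and $d$ powers of two. Modulo $n$, we may replace $2^i+2^i$ by $2^{(i+1)\bmod D}$ until the powers are distinct. Since $d<D$, the result lies in $G$. Thus $F(X)\equiv\sum_gc_gX^g$ modulo $X^n-1$, where $c_0=1$ and $c_g=0$ outside $G\cup\{0\}$.

Consider the matrix $C_{b,a}=c_{a-b}$. For each nonzero $\xi\in\F_{2^D}$, the vector $(\xi^a)_{a\in\Z_n}$ is an eigenvector with eigenvalue $F(\xi)$. These $n$ vectors form a Vandermonde basis. The trace takes values in $\F_2$, so $F(\xi)\neq0$ exactly when ${\rm Tr}(\alpha_j\xi)=0$ for all $j$. These are $d$ independent linear conditions, because the trace form is nondegenerate. Therefore ${\rm rank}\,C=2^{D-d}-1$.

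Let $A$ be the set of responses in (ii). If $a,b\in A$ are distinct and $C_{b,a}\ne0$, then $r(b)>r(a)$. After sorting $A$ by reward, the principal submatrix on $A$ is triangular with unit diagonal. Hence $|A|\le2^{D-d}-1\le2^{-d}n$. \qed

\section{Supporting Lemmas}
A vertex set of a digraph is \emph{acyclic} if it induces no directed cycle. The first lemma combines Seymour's region growing \cite{seymour} with the weighted induction of metric Ramsey theory \cite{blmn}. It bounds a fractional dichromatic number, a parameter that Colinot and Newman \cite{cn} relate to elections for a different purpose.

\begin{lemma}\label{lem:acyclic}
Let $L\ge1$ and $0<\theta\le1/2$. Suppose that a digraph on at most $2^L$ vertices has no directed cycle of length at most $2\ln(6L)/\theta$. Then there is a random acyclic set that contains each vertex with probability at least $2^{-\theta L}$.
\end{lemma}
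\begin{proof}
Let $X$ be the vertex set and $\kappa=1-\theta$. We show by induction on $|X|$ that for all weights $w\ge0$ there is an acyclic set $A$ with
\begin{align}\label{eq:ramsey}
\sum_{a\in A}w(a)^\kappa\ \ge\ \Big(\sum_{a\in X}w(a)\Big)^\kappa.
\end{align}
We may assume that $|X|\ge2$ and that the weights are positive and sum to one. Let $z$ be a heaviest vertex, so that $w(z)\ge2^{-L}$. Put $J_1=\lceil(\ln L)/\theta\rceil$, $J_2=\lceil(\ln2)/\theta\rceil$ and $J=J_1+J_2$. Then $J\le\ln(2L)/\theta+2\le\ln(6L)/\theta$.

The out-ball and the in-ball of radius $J$ around $z$ meet only in $z$, since otherwise there would be a cycle of length at most $2J$. So one of them misses weight at least $(1-w(z))/2$. Reversing all arcs if necessary, assume that it is the out-ball. Let $X_j$ be the out-ball of radius $j$, and let $m_j$ be its weight. We claim that some $j<J$ satisfies
\begin{align}\label{eq:split}
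m_j^\kappa+(1-m_{j+1})^\kappa\ge1.
\end{align}
Suppose not. Since $x^\kappa\ge x$ on $[0,1]$, every $j<J$ then satisfies both $m_{j+1}>m_j^\kappa$ and $(1-m_{j+1})^\kappa<1-m_j$. The first inequality and $\kappa^{J_1}\le1/L$ give $m_{J_1}\ge1/2$. The second and $\kappa^{J_2}\le1/2$ give
\[
1-m_J<(1-m_{J_1})^2\le(1-w(z))/2,
\]
which is a contradiction.

For $j$ as in (\ref{eq:split}), the sets $X_j$ and $X\setminus X_{j+1}$ are proper subsets of $X$, and no arc leads from the first to the second. The union of the acyclic sets that induction provides in them is therefore acyclic, and it satisfies (\ref{eq:ramsey}).

Now let $\lambda$ be any probability distribution on $X$, and take $w=\lambda^{1/\kappa}$. By (\ref{eq:ramsey}) and H\"older's inequality, some acyclic $A$ has $\lambda(A)\ge\|\lambda\|_{1/\kappa}\ge|X|^{-\theta}$. The minimax theorem, applied to the finite game between acyclic sets and vertices, completes the proof. \qed
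\end{proof}

\begin{lemma}\label{lem:interval}
Let $\gamma,\varepsilon>0$ satisfy $\varepsilon^2\le\gamma(1-2\varepsilon)$. Let $\alpha_1,\dots,\alpha_k\ge0$ sum to one, and put $s_l=\sum_{l'<l}\alpha_{l'}$. Then
\[
\sum_{l=1}^k\frac{\alpha_l}{\gamma+s_l+\varepsilon\alpha_l}\ \le\ \frac1{\gamma+\varepsilon}.
\]
\end{lemma}
\begin{proof}
For $0\le s\le t\le1$, we have
\[
\gamma\big(\gamma+s+\varepsilon(t-s)\big)-(\gamma+\varepsilon s)(\gamma+\varepsilon t)=s\big(\gamma(1-2\varepsilon)-\varepsilon^2t\big)\ge0.
\]
It follows that
\[
\frac{t-s}{\gamma+s+\varepsilon(t-s)}\le\frac{\gamma(t-s)}{(\gamma+\varepsilon s)(\gamma+\varepsilon t)}=\frac t{\gamma+\varepsilon t}-\frac s{\gamma+\varepsilon s}.
\]
Take $s=s_l$ and $t=s_l+\alpha_l$, and sum over $l$. \qed
\end{proof}

\section{Proof of the Main Theorem}\label{apdx:main}
\subsection{The Lower Bound}
Let $X=Y$, or, for part (iii), let $X$ be the set of benchmarks. In both cases $|X|\le2^L$. Set
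\[
\theta=\frac{B+1}{2L},\qquad\varepsilon=\frac{\theta}{2\ln(6L)}<\frac12.
\]
Draw an arc $b\to a$ between distinct members of $X$ when $P(a,b)<\varepsilon$. Every annotator disagrees with at least one arc of every directed cycle, so the values $P(a,b)$ along a cycle sum to at least one. Thus all cycles are longer than $1/\varepsilon$, and Lemma~\ref{lem:acyclic} applies.

Draw $2^B$ independent acyclic sets $A_j$ from the lemma. A given $b\in X$ belongs to none of them with probability at most
\[
\exp\big(-2^B2^{-(B+1)/2}\big)\le\exp(-1/\sqrt2)<1/2.
\]
Let $r_j$ be an injective RM that puts $A_j$ above $Y\setminus A_j$ and decreases along all arcs inside $A_j$. If $b\in A_j$ and $r_j(a)\ge r_j(b)$, then $a\in A_j$ and $b\to a$ is not an arc, so $P(a,b)\ge\varepsilon$.

As $\beta\to0$, the policy $\pi_{r_j,\beta,\mu}$ concentrates on the maximizer of $r_j$ in the support of $\mu$, and this support contains $b$. Hence, on every task, the best RM in the list has an expected limiting win rate of at least
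\[
\frac\varepsilon2=\frac{B+1}{8L\ln(6L)}.
\]
This proves (i). Averaging over $\DT$ gives a deterministic list with the same average guarantee. Multiplying its RMs by a constant that tends to infinity has the same effect as $\beta\to0$, so the bound holds for $V^B_{\sf fix}$.

\subsection{The Upper Bound}
If $L\le8B+36$, the claimed bound is at least $1/2$, and an instance with one response suffices. Otherwise, let $L'$ be the largest power of two that is at most $L$. Then $L'\ge32$ and $L'>4B+18$. Put
\[
h=\log_2L'-3,\qquad D_i=L'/2^i,\qquad d_1=B+2,\qquad d_i=2\ \ (2\le i\le h).
\]
The numbers $e_i=d_i/D_i$ are below $1/2$ for $i\le h$. We also set $e_{h+1}=1/2$.

\smallskip
\noindent\textbf{The instance.}
Let $Y_i$ and $N_i$ be given by Proposition~\ref{pro:code} for $(d_i,D_i)$. Let $Y=Y_1\times\dots\times Y_h$, so that $|Y|<2^{L'}$. An annotator consists of one independent annotator for each factor, and ranks $Y$ lexicographically. For $b\in Y$, define
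\[
T_i(b)=\{a:\ a_{<i}=b_{<i},\ a_i\in N_i(b_i)\}\ \ (i\le h),\qquad T_{h+1}(b)=\{b\}.
\]
Then $P(a,b)\le e_i$ for $a\in T_i(b)$. The benchmark $b$ is uniform on $Y$. Its reference is supported on $\bigcup_iT_i(b)$, and gives each member of $T_i(b)$ a probability proportional to $\delta^i$, where $\delta\in(0,1)$ is chosen below. This instance has fewer than $2^L$ tasks and has the property in (ii).

\smallskip
\noindent\textbf{One RM.}
Fix $r$. For a prefix $u$, let $R(u)$ be the largest reward of a response that extends $u$. Say that $b$ \emph{passes} level $i$ if $R(b_{\le i})>R(b_{<i},c)$ for all $c\in N_i(b_i)$. This event depends only on $b_{\le i}$. Applying Proposition~\ref{pro:code} to the function $R(b_{<i},\cdot)$ shows that its probability given $b_{<i}$ is at most $2^{-d_i}$.

Let $\ell=\ell(r,b)$ be the first level that $b$ fails, with $\ell=h+1$ if there is none. Suppose that $\ell\le h$. Then some $a^*\in T_\ell(b)$ has $r(a^*)\ge R(b_{\le\ell})$. Every $a\in T_i(b)$ with $i>\ell$ extends $b_{\le\ell}$, so every monotone policy satisfies $\pi(a)\le\delta\pi(a^*)\le\delta$. For every value of $\ell$, we therefore have
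\[
\sup_{\pi\in\Pi_{\sf mon}}P(\pi,b)\ \le\ \sum_{i\le\ell(r,b)}e_i+\delta|Y|.
\]

\noindent\textbf{A list of RMs.}
For $2\le i\le h+1$, the union bound gives
\[
\Pr\nolimits_b\big[\max_j\ell(r_j,b)\ge i\big]\le2^B\,2^{-(d_1+\dots+d_{i-1})}=4^{1-i}.
\]
Consequently,
\begin{align*}
V^B_{\sf mon}-\delta|Y|\ \le\ \sum_{i=1}^{h+1}4^{1-i}e_i
=\frac{2B+4}{L'}+\frac8{L'}\sum_{i=2}^h2^{-i}+\frac{32}{L'^2}\ \le\ \frac{2B+9}{L'}.
\end{align*}
Since $L'>L/2$, a sufficiently small $\delta$ yields $V^B_{\sf mon}\le(4B+18)/L$. \qed

\section{Proof of Theorem \ref{thm:fix}}\label{apdx:fix}
Expectations are over the uniform benchmark $b$, whose digits we reveal one at a time. Let $Z_i=\E[e^{r(b)/\beta}\mid b_{\le i}]$, and let $Z_i'$ be the mean of $e^{r/\beta}$ on $S_i(b)$. Then $(Z_i)$ is a positive martingale, and $Z_i$ and $Z_i'$ have the same law given $b_{<i}$. With $\psi(x)=\gamma/(\gamma+x)$, the policy (\ref{eq:gibbs}) satisfies
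\[
\pi(b)=\psi\Big(\frac1H\sum_{i=1}^H\frac{Z_i'}{Z_H}\Big).
\]
The idea is that if the martingale moves a lot, then $Z_H$ is small, and if it does not, then most $Z_i'$ are close to $Z_{i-1}$. To measure its movement, put
\[
h_i=1-\E\big[\sqrt{Z_i/Z_{i-1}}\mid b_{<i}\big]\ge0,\qquad\Delta_i=\big|\sqrt{Z_i'/Z_{i-1}}-1\big|.
\]
Then $\E[\Delta_i^2\mid b_{<i}]=2h_i$.

Let $\tau$ be the first $i$ with $Z_i'\ge Z_i$, and let $\tau=H$ if there is none. Numbers cannot strictly decrease all the way around a cycle. So, given $b_{<i}$, at least one of the $q$ values of $b_i$ has $Z_i'\ge Z_i$, and hence $\E\tau\le q$. Define
\[
A_i=\sum_{\tau<l\le i}h_l,\qquad K_i=e^{A_i}\sqrt{Z_i/Z_{\min(\tau,i)}}.
\]
The variable $A_i$ is determined by $b_{<i}$. Since $(1-x)e^x\le1$, the process $(K_i)$ is a supermartingale, and $K_0=1$.

\smallskip
\noindent\textbf{Large movement.}
On the event $A_H>\ln H$ we have $\tau<H$, and so $Z_\tau'\ge Z_\tau$. From $\psi(x)\le\frac12\sqrt{\gamma/x}$, we obtain
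\[
\pi(b)\le\tfrac12\sqrt{\gamma HZ_H/Z_\tau}\le\tfrac12\sqrt{\gamma/H}\,K_H.
\]
This event contributes at most $\frac12\sqrt{\gamma/H}$ to $\E\pi(b)$.

\smallskip
\noindent\textbf{Small movement.}
For $x,\rho>0$, the Cauchy--Schwarz inequality gives $(\gamma+x)(\gamma+\rho x)\ge\gamma x(1+\sqrt\rho)^2$. This implies $|\psi(\rho x)-\psi(x)|\le|\sqrt\rho-1|$. As $\psi$ is convex and takes values in $[0,1]$, on the event $A_H\le\ln H$ we have
\[
\pi(b)\le\frac1H\sum_i\psi\Big(\frac{Z_{i-1}}{Z_H}\Big)+\frac\tau H+\frac1H\sum_i\mathbf 1[i>\tau,\ A_i\le\ln H]\,\Delta_i.
\]
The right-hand side is nonnegative, so it suffices to bound its unrestricted expectation. The function $y\mapsto\psi(1/y)$ is concave and $\E[Z_H/Z_{i-1}]=1$, so the first term has mean at most $\psi(1)=p$. The second term has mean at most $q/H$. The indicator in the third term is determined by $b_{<i}$. By the Cauchy--Schwarz inequality, the mean of that term is at most
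\[
\Big(\frac1H\,\E\sum_i\mathbf 1[i>\tau,\ A_i\le\ln H]\,2h_i\Big)^{1/2}\le\sqrt{\frac{2\ln H}H}.
\]
This proves (\ref{eq:fix}).

Finally, insert (\ref{eq:fix}) in (\ref{eq:win}), and let first $H\to\infty$ and then $q\to\infty$. This gives $U_{\sf fix}(p)\le p/2$. Conversely, $r=0$ gives $\pi=\mu$, and $P(\mu,b)\ge\mu(b)/2\ge p/2$. \qed

\section{Proof of Theorem \ref{thm:tune}}\label{apdx:tune}
\subsection{The Lower Bound}
Let $k_v(a)$ be the position of $a$ in the ranking of annotator $v$, counted from the top. Use the RM $r_v(a)=-\Gamma^{k_v(a)}$, and on the task $(\mu,b)$ choose $\beta=\Gamma^{k_v(b)+1/2}$. As $\Gamma\to\infty$, the policy (\ref{eq:gibbs}) tends to $\pi_v=\mu(\cdot\mid\{a:a\succeq_vb\})$. We show that $\E_vP(\pi_v,b)\ge2/Q(p_0)$ on every task, where $p_0=\mu(b)$. Since $Q$ is decreasing, averaging over $\DT$ and choosing the best $v$ then proves the bound.

Let $t_v=\sqrt{\mu\{a:a\succeq_vb\}}$. For $a\ne b$ and any $c>0$, the Cauchy--Schwarz inequality gives
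\[
P(a,b)\,\E_v\frac{\mathbf 1[a\succ_vb]}{t_v^2}\ \ge\ \Big(\E_v\frac{\mathbf 1[a\succ_vb]}{t_v}\Big)^2\ \ge\ 2c\,\E_v\frac{\mathbf 1[a\succ_vb]}{t_v}-c^2.
\]
Multiply by $\mu(a)$, sum over $a\neq b$, and add the contribution of $b$. This yields
\[
\E_vP(\pi_v,b)\ge\E_v\Phi(t_v),\qquad\Phi(t)=\frac{p_0}{2t^2}+2c\,\frac{t^2-p_0}{t}-c^2(1-p_0).
\]
The number $\varepsilon=1/Q(p_0)$ satisfies $(1-p_0)\varepsilon^2+2p_0\varepsilon=p_0/2$. Put $t_*=\sqrt{p_0+(1-p_0)\varepsilon}$ and $c=\varepsilon/t_*$. The function $t^3\Phi'(t)=2ct(t^2+p_0)-p_0$ is increasing and vanishes at $t_*$. Hence, for all $t>0$,
\[
\Phi(t)\ge\Phi(t_*)=\frac{p_0/2+(1-p_0)\varepsilon^2}{p_0+(1-p_0)\varepsilon}=2\varepsilon.
\]

\subsection{The Upper Bound}
Let $q=\lfloor Q(p)\rfloor\ge4$. If $q=4$, an instance with one response suffices, so assume that $q\ge5$. The number $p_q=2/(q^2-4q+2)$ satisfies $Q(p_q)=q$, and hence $p_q\ge p$. We use the instance $\mathcal I(q,H,p_q)$ with $H=J^3$, for an integer $J\ge2$. Here $\gamma=2/(q(q-4))$, and the hypothesis of Lemma~\ref{lem:interval} holds with $\varepsilon=1/q$.

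Fix $r$, and order $Y$ by reward, breaking ties arbitrarily. Let $M_i(b)$ be the fraction of $S_i(b)$ that lies above $b$, and put
\[
M=\frac1H\sum_{i=1}^HM_i,\qquad f=\frac1{\gamma+M}\le\frac1\gamma.
\]
Every monotone policy satisfies $\pi(b)\le\mu_b(b)/\mu_b\{a:r(a)\ge r(b)\}\le\gamma f(b)$. We will prove that
\begin{align}\label{eq:goal}
\E f\le\frac1{\gamma+1/q}+\eta_J,\qquad\eta_J=\frac1{\gamma^2}\Big(\frac qJ+\frac1{\sqrt J}+\sqrt{\frac{2\ln J}J}\Big).
\end{align}
Since $\gamma/(\gamma+1/q)=2/(q-2)$, Eq.~(\ref{eq:win}) then gives $V^0_{\sf mon}\le2/q+\gamma\eta_J$, and letting $J\to\infty$ proves the theorem. The proof of (\ref{eq:goal}) uses energy and entropy increments, as in proofs of the regularity lemma \cite{tao}.

Split $\{1,\dots,H\}$ into $J$ consecutive windows of length $J^2$. Choose $i_j$ uniformly from the $j$-th window, independently of everything else. For now, regard these indices as fixed, so that $\E$ refers to $b$ alone. Let $\rho_i(b)\in[0,1)$ be the fraction of the extensions of $b_{<i}$ that lie above $b$, and define
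\[
\xi_i=\lfloor J\rho_i\rfloor,\qquad\Xi_j=(\xi_{i_1},\dots,\xi_{i_{j-1}}),\qquad\mathcal A_j=\sigma(b_{<i_j},\Xi_j)\quad(j\le J).
\]
Together with $\mathcal A_{J+1}=\sigma(b)$, these $\sigma$-fields form an increasing sequence. Let $g_j=\E[f^2\mid\mathcal A_j]\in[0,\gamma^{-2}]$.

\smallskip
\noindent\textbf{Step 1: replacing $f^2$ by $g_j$.}
The set $S_i(b)$ contains a $1/q$ fraction of the extensions of $b_{<i}$. Therefore $b_{\le i}$ and $\xi_i$ determine $M_i$ to within $q/J$. In particular, $M_{i_j}$ varies by at most $q/J$ on each atom of $\mathcal A_{j+1}$. Thus
\begin{align}\label{eq:step1}
\E[f^2M_{i_j}]\ge\E[g_{j+1}M_{i_j}]-\frac q{\gamma^2J}\ge\E[g_jM_{i_j}]-\|g_{j+1}-g_j\|_2-\frac q{\gamma^2J}.
\end{align}
Martingale increments are orthogonal, so $\sum_j\|g_{j+1}-g_j\|_2^2\le\gamma^{-4}$. The average of $\|g_{j+1}-g_j\|_2$ over $j$ is hence at most $\gamma^{-2}J^{-1/2}$.

\smallskip
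\noindent\textbf{Step 2: one level.}
Fix $j$, write $i=i_j$, and condition on $b_{<i}=u$. On the extensions of $u$, each coordinate of $\Xi_j$ is monotone in the reward order. The level sets of $\Xi_j$ therefore partition these extensions into intervals $I$ of that order, and $g_j$ has a constant value $g(I)$ on each of them. Let $\alpha(I)$ be the conditional probability of $I$, and let $s(I)$ be the total probability of the intervals above $I$. For $c\in\Z_q$, put
\[
I_c=\{a\in I:\ a_i=c\},\qquad\alpha_c(I)=\Pr[b\in I\mid b_{<i}=u,\ b_i=c].
\]
Let $\phi_c(I,I')$ equal $1$ if $I'$ is above $I$, and $0$ if it is below. Let $\phi_c(I,I)$ be the probability that a uniform member of $I_{c+1}$ lies above an independent uniform member of $I_c$, with the value $1$ if either set is empty. Then
\[
\E[g_jM_i\mid u]=\frac1q\sum_c\sum_{I,I'}\alpha_c(I)\,\alpha_{c+1}(I')\,g(I)\,\phi_c(I,I').
\]
We have $\sum_c\phi_c(I,I)\ge1$. This holds by convention if some $I_c$ is empty. Otherwise, draw one independent uniform member of each $I_c$, and note that these cannot descend all the way around the cycle.

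Replacing $\alpha_c\otimes\alpha_{c+1}$ by $\alpha\otimes\alpha$ now gives
\[
\E[g_jM_i\mid u]\ge\sum_I\alpha(I)g(I)\Big(s(I)+\frac{\alpha(I)}q\Big)-\frac2{\gamma^2}\cdot\frac1q\sum_c{\rm TV}(\alpha_c,\alpha),
\]
where ${\rm TV}$ is the total variation distance. Let $m_j(b)=s(I)+\alpha(I)/q$ for the interval $I$ that contains $b$. This variable is $\mathcal A_j$-measurable, so $\E[g_jm_j]=\E[f^2m_j]$. Averaging over $u$, and using the inequalities of Pinsker and Jensen, we obtain
\begin{align}\label{eq:step2}
\E[g_jM_{i_j}]\ge\E[f^2m_j]-\gamma^{-2}\sqrt{2\,{\rm MI}(\Xi_j;b_{i_j}\mid b_{<i_j})},
\end{align}
where ${\rm MI}$ denotes conditional mutual information in nats.

The variable $\Xi_j$ does not depend on the choice of $i_j$, and it takes at most $J^J$ values. The chain rule gives $\sum_{i=1}^H{\rm MI}(\Xi_j;b_i\mid b_{<i})\le J\ln J$. Averaged over the $J^2$ choices of $i_j$, the error term in (\ref{eq:step2}) is therefore at most $\gamma^{-2}\sqrt{2(\ln J)/J}$.

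\smallskip
\noindent\textbf{Step 3: averaging.}
Let $\overline{\E}$ denote the average over $b$, over the indices $i_1,\dots,i_J$, and over a uniform $j\le J$. Then $i_j$ is uniform on $\{1,\dots,H\}$. By (\ref{eq:step1}) and (\ref{eq:step2}),
\[
\E[f^2M]=\overline{\E}[f^2M_{i_j}]\ge\overline{\E}[f^2m_j]-\eta_J.
\]
We have $f=2f-f^2(\gamma+M)$, and $2f-f^2x\le1/x$ for all $x>0$. Hence
\[
\E f\le\overline{\E}\big[2f-f^2(\gamma+m_j)\big]+\eta_J\le\overline{\E}\Big[\frac1{\gamma+m_j}\Big]+\eta_J.
\]
Given the indices, $j$ and $b_{<i_j}$, Lemma~\ref{lem:interval} bounds the mean of $1/(\gamma+m_j)$ by $1/(\gamma+1/q)$. This proves (\ref{eq:goal}). \qed

\begin{thebibliography}{99}
\bibitem{blmn} Bartal, Y., Linial, N., Mendel, M., Naor, A.: On metric Ramsey-type phenomena. Ann. of Math. \textbf{162} (2005)
\bibitem{cfgls} Calderbank, A.R., Frankl, P., Graham, R.L., Li, W.C.W., Shepp, L.A.: The Sperner capacity of linear and nonlinear codes for the cyclic triangle. J. Algebraic Combin. \textbf{2} (1993)
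\bibitem{christiano} Christiano, P.F., et al.: Deep reinforcement learning from human preferences. In: NeurIPS (2017)
\bibitem{cn} Colinot, P., Newman, A.: Elections, fractional dichromatic number and domination in tournaments and digraphs. arXiv:2609.35186 (2026)
\bibitem{dong} Dong, J., Yu, Y., Poupart, P.: The representation-rationalizability tradeoff in reward learning. arXiv:2606.00291 (2026)
\bibitem{fishburn} Fishburn, P.C.: Probabilistic social choice based on simple voting comparisons. Rev. Econ. Stud. \textbf{51} (1984)
\bibitem{gr} Gadouleau, M., Riis, S.: Graph-theoretical constructions for graph entropy and network coding based communications. IEEE Trans. Inf. Theory \textbf{57} (2011)
\bibitem{golz} G\"olz, P., Haghtalab, N., Yang, K.: Distortion of AI alignment: Does preference optimization optimize for preferences? arXiv:2505.23749 (2025)
\bibitem{jia} Jia, C.: Generalizing reward modeling for out-of-distribution preference learning. arXiv:2402.14760 (2024)
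\bibitem{klp} Kasami, T., Lin, S., Peterson, W.W.: New generalizations of the Reed--Muller codes, Part I: Primitive codes. IEEE Trans. Inf. Theory \textbf{14} (1968)
\bibitem{lin} Lin, J., Son, S., Tran, N.P., Tran-Thanh, L., Bogunovic, I., Mandal, D.: Meta-learning preferences for multilingual LLM alignment. arXiv:2607.13315 (2026)
\bibitem{liu} Liu, K., Long, Q., Shi, Z., Su, W.J., Xiao, J.: Statistical impossibility and possibility of aligning LLMs with human preferences: From Condorcet paradox to Nash equilibrium. arXiv:2503.10990 (2025)
\bibitem{munos} Munos, R., et al.: Nash learning from human feedback. In: ICML (2024)
\bibitem{ouyang} Ouyang, L., et al.: Training language models to follow instructions with human feedback. In: NeurIPS (2022)
\bibitem{pp} Pattanaik, P.K., Peleg, B.: Distribution of power under stochastic social choice rules. Econometrica \textbf{54} (1986)
\bibitem{percentile} The percentile distortion of asymmetric maximal lotteries and the surprising equivalence to the Caccetta--H\"aggkvist conjecture. arXiv:2612.20914 (2026)
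\bibitem{seymour} Seymour, P.D.: Packing directed circuits fractionally. Combinatorica \textbf{15} (1995)
\bibitem{sith} Siththaranjan, A., Laidlaw, C., Hadfield-Menell, D.: Distributional preference learning: Understanding and accounting for hidden context in RLHF. In: ICLR (2024)
\bibitem{tao} Tao, T.: Szemer\'edi's regularity lemma revisited. Contrib. Discrete Math. \textbf{1} (2006)
\end{thebibliography}

\end{document}
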